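# The cost of learning low-rank Gaussian polynomials is exponential in the square of the degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree $q$ that depends on $r$ directions of a $d$-dimensional Gaussian input can be learned from a number of samples nearly linear in $d$. The factor in front of $d$ comes from a compactness argument, and Chen and Meka (2020) left its size open. We determine the exponent of its growth with $q$ in the statistical query (SQ) model. An algorithm based on powers of the label learns every such polynomial to constant accuracy from $2^{O(q^2)}d$ samples when $r$ is constant. Conversely, for every $\gamma>0$ there is a constant rank at which SQ algorithms pay a factor $\exp(q^{2-\gamma})$, even on noiseless labels. Efficient SQ learning of constant-rank polynomials therefore ends at degree $(\log d)^{1/2+o(1)}$. For single-index polynomials we prove the lower bound $\exp(q^{3/2-\gamma})$.

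## 1 Introduction

Polynomial regression of degree $q$ in $\mathbb R^d$ takes about $d^q$ samples. If the input is Gaussian and the target depends on only a few directions, Chen and Meka (2020) showed that nearly linearly many samples suffice. The reason is that a nonlinear function of the label correlates with a quadratic function of the input, even when the label itself does not. This fact now supports much of the theory of feature learning, where it is summarized by saying that polynomial links have generative exponent at most two (Damian et al., 2024; Lee et al., 2024).

These results move the degree out of the exponent of $d$ and into a constant that they do not bound. In their Remark 1.4, Chen and Meka conjecture that their procedure costs at most $2^{Cq^2}$ at rank one. They also suggest that $2^{O(rq)^2}$, times a power of an inverse non-degeneracy parameter, might be attainable at rank $r$. The natural hard examples are polynomial approximations of a cosine, and these suggest only $2^{\Theta(q)}$. We therefore ask:

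*How fast must the cost of learning a low-rank polynomial grow with its degree?*

### 1.1 Our contribution

**Theorem 1.1 (Informal).** *Polynomials of degree $q$ and constant rank can be learned to constant accuracy from $2^{O(q^2)}d$ samples, in time polynomial in the sample size. No SQ algorithm learns all constant ranks at cost $\exp(q^{2-\gamma})\,\mathrm{poly}(d)$, for any $\gamma>0$. None learns rank one at cost $\exp(q^{3/2-\gamma})\,\mathrm{poly}(d)$.*

- **Optimal exponent.** The quadratic exponent that Chen and Meka predicted for their procedure is attainable, and no SQ algorithm improves on it.
- **A degree threshold.** Constant-rank polynomials are learnable in polynomial time up to degree $O(\sqrt{\log d})$, and are SQ-hard at degree $(\log d)^{1/2+\gamma}$.
- **An explicit label transformation.** The first $O(qr)$ powers of the label always suffice.

### 1.2 Related works

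**Label transformations.** Spectral methods with transformed labels were analyzed by Mondelli and Montanari (2019) and Lu and Li (2020). Chen and Meka (2020) threshold the label and find one direction at a time. Lee et al. (2024) and Arnaboldi et al. (2024) use powers of the label, as we do. Defilippis et al. (2026) relate the first informative power to the cost of learning under strong noise. Damian et al. (2025) and Diakonikolas et al. (2025) treat general multi-index models by growing a subspace iteratively. To our knowledge, none of these works bounds the signal of a general polynomial link explicitly in terms of its degree.

**Lower bounds.** Hardness of periodic links is due to Song et al. (2017), Shamir (2018) and Song et al. (2021). The passage from moment matching to SQ hardness is due to Diakonikolas et al. (2017), who also match moments exactly by adding a small correction. Diakonikolas et al. (2023, 2025) extend it to singular distributions and to multi-index models. Our Lemma C.1 is a version of this known principle, proved here for completeness. The new part of our lower bounds is the construction of the polynomials.

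## 2 Preliminaries and problem settings

**Notations.** We write $\|\cdot\|_s$ for the Gaussian $L^s$ norm, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix. The vector $Z$ is standard Gaussian, $\phi$ is the standard normal density, and $h_\alpha$ are the orthonormal Hermite polynomials. For a subspace $V$, $\Pi_V$ is the orthogonal projection and $x_V=\Pi_Vx$. The Chebyshev polynomials are $T_m(\cos\vartheta)=\cos m\vartheta$, and $\mu$ is the arcsine law on $[-1,1]$.

### 2.1 Low-rank polynomials

We observe independent copies of
$$x\sim\mathcal N(0,I_d),\qquad y=P(x)+\zeta,\qquad P(x)=p(U^\top x).$$
The unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. The unknown link $p$ has degree at most $q$ and $\|p\|_2\le1$. A polynomial of this form has *rank* at most $r$. The noise is independent of $x$, has mean zero, and satisfies $\|\zeta\|_s\le\sqrt s$ for $s\ge1$. Its law is unknown, and it may vanish.

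### 2.2 Statistical queries

An SQ algorithm (Kearns, 1998) adaptively submits functions $\Psi(x,y)\in[-1,1]$. It receives $\mathbb E\Psi$ up to an adversarial error of at most the *tolerance* $\tau$.

### 2.3 Training algorithm

Let $J$ be the least even integer with $J\ge2C_0qr$, where $C_0$ is the constant of Lemma B.1. The clipping level $\Lambda$ and the number of rounds $T$ are set in Appendix B.

**Algorithm 1.** Start from $\hat P=0$ and $V=\{0\}$. Repeat the following $T$ times with fresh samples, then output $\hat P$.

- **Stage I: Weak recovery.** For each power of two $\theta\in[1,6J^{q/2}]$ and each $1\le j\le J$, estimate
$$\Gamma_{\theta,j}=\mathbb E\Big[\big((y-\hat P(x))/\theta\big)^j(xx^\top-I)\Big]$$
by an empirical mean, with the scalar weight clipped to $[-\Lambda,\Lambda]$. Stack the $J$ estimates vertically, and let $S_\theta$ be the span of the top $\min(2r,d)$ right singular vectors. Put $V'=V+\sum_\theta S_\theta$.
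- **Stage II: Regression.** Estimate the Hermite coefficients of degree at most $q$ of $\mathbb E[y\mid x_{V'}]$ by empirical means. Call the resulting polynomial $\hat g$.
- **Stage III: Compression.** Let $V$ be the top $r$-dimensional eigenspace of $\mathbb E[\nabla\hat g\nabla\hat g^\top]$, and put $\hat P=\mathbb E[\hat g\mid x_V]$.

## 3 Background

The following definition measures how much any label transformation can reveal.

**Definition 3.1.** A link $p$ is *$(K,\lambda)$-hidden* if $|\mathbb E[h_\alpha(Z)G(p(Z))]|\le\lambda$ for every measurable $G$ with $|G|\le1$ and all $1\le|\alpha|\le K$. It is *normalized* if $\|p\|_2\le1$ and $\operatorname{Var}p(Z)\ge1/3$.

Generative exponent at most two means that no nonconstant polynomial is $(2,0)$-hidden. The cost of learning depends on how small $\lambda$ can be.

For orientation, consider $T_q(z/R)$. It oscillates at frequency about $q/R$ on $[-R,R]$ and is large outside. The oscillation leaks a signal of about $e^{-q^2/(2R^2)}$, and the tails leak about $e^{-R^2/2}$. The best choice of $R$ gives $\lambda=e^{-\Theta(q)}$. To go further, we take $R$ much larger than $\sqrt q$ and cancel the first leak.

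## 4 Main result

**Theorem 1.1 (Formal).**

**(a)** *There is an absolute constant $C$ such that, for all $d,q,r\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 uses at most*
$$N=d\cdot2^{Cq^2r}(r/\varepsilon)^{Cqr}$$
*samples and $\mathrm{poly}(N)$ time, and achieves $\|\hat P-P\|_2\le\varepsilon$ with probability at least $0.99$. It can also be run with $\mathrm{poly}(N)$ statistical queries of tolerance $1/\mathrm{poly}(N)$.*

**(b)** *For each $\gamma\in(0,1)$ there is a rank $r=O(1/\gamma)$ with the following property. For every $K$ and all $q,d\ge C(\gamma,K)$, there is a normalized link of degree at most $q$ on which every SQ algorithm making at most $\exp(d^{1/5})$ queries of tolerance*
$$\tau\ge\exp(-q^{2-\gamma})+d^{-K}$$
*fails. That is, for uniformly random $U$ and a suitable valid oracle, $\|\hat P-P\|_2^2\ge1/6$ with probability at least $0.99$. This holds for any independent noise, including none, and even if the link is known.*

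**(c)** *Statement (b) holds for $r=1$ with $q^{3/2-\gamma}$ in place of $q^{2-\gamma}$.*

The proof is completed in Appendix G. We draw three consequences.

**(i) The factor in front of $d$.** Suppose an SQ algorithm has query count and inverse tolerance at most $F(q)d^c$. Take $d=\lceil\exp(q^{2-\gamma})\rceil$ and apply (b) with $\gamma/2$ and $K=c+2$. At a suitable constant rank, this gives $F(q)\ge\exp(q^{2-\gamma})$ for all large $q$. Part (a) attains $\exp(O(q^2))$ without a non-degeneracy assumption.

**(ii) Growing degree.** For fixed $r$ and $\varepsilon$, part (a) is polynomial in $d$ when $q=O(\sqrt{\log d})$. When $q=(\log d)^{1/2+\gamma}$, part (b) excludes polynomial SQ algorithms at some constant rank, because $K$ is arbitrary. Part (c) excludes them at rank one when $q=(\log d)^{2/3+\gamma}$.

**(iii) Powers of the label.** For a nonzero centered univariate link, Lemma B.1 gives $\mathbb E[p^J(Z^2-1)]\ge\mathbb Ep^J>0$ for every even $J\ge C_0q$. So one explicit power reduces the information exponent to at most two.

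### 4.1 Proof sketch

#### 4.1.1 Weak and strong recovery

If $J\gg qr$, the function $p(z)e^{-|z|^2/(2J)}$ varies slowly. So either the tilted measure $p^J\,d\mathcal N$ has a large second moment, or $p$ is nearly constant near the origin. Applied conditionally, this shows that Stage I captures a fixed share of the residual. The error then decays geometrically.

#### 4.1.2 Constant rank

We use $p=\xi+f(1-\xi^2)$, where $\xi=T_n(z_0/R)$ and $f$ is small. The variable $\xi$ acts as label noise. It makes the correlation of $T_m(p)$ with low-degree polynomials decay exponentially in $m$, so only about $R^2$ correlations need to be cancelled.

The other coordinates write the digits of $f$. With $s$ digits, they supply enough adjustable coefficients at degree $R^{1+O(1/s)}$. A recurrence shows that these coefficients can also cancel the leak from $\xi$ itself. Brouwer's theorem makes the cancellation exact.

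#### 4.1.3 Rank one

We perturb a Chebyshev polynomial while keeping its real extrema on $[-R,R]$ exactly equal to $\pm1$. Each correlation then becomes an integral over a complex curve. We choose the curve and the perturbation so that different integrands are separated in position or in frequency. They can then be cancelled independently.

## 5 Conclusion

For polynomials of constant rank, the optimal exponent of the degree in the SQ cost of learning is two.

**Future work and limitation.** At a fixed rank $r$, our bounds leave the exponent between $\max\{3/2,\,2-O(1/r)\}$ and $2$. In particular, we do not determine it at rank one. The lower bounds concern SQ algorithms, which lattice methods can outperform on some noiseless problems (Song et al., 2021). Our algorithm tolerates noise, but we do not prove the polylogarithmic dependence on $1/\varepsilon$ that Chen and Meka obtain without noise.

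## Appendix A: Conventions and standard facts

In Appendices D–F, $R\to\infty$ while $K$, $\delta$ and the rank are fixed. Constants $C,c$ may depend on these. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(R^{-A})$ for every fixed $A$, uniformly in all indices. We put $\mathcal Q=[-R,R]^r$.

**(F1) Markov.** On an interval of length $\ell$, a polynomial $F$ of degree at most $M$ satisfies $\sup|F'|\le(2M^2/\ell)\sup|F|$. By Taylor expansion, $|F|\le e^{2/\ell}\sup|F|$ within complex distance $M^{-2}$ of the interval.

**(F2) Chebyshev.** A polynomial of degree at most $q$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^q$ for real $|t|\ge1$.

**(F3) Milne (1931).** A real univariate polynomial $g$ of degree at most $q$, where $q\ge1$, satisfies
$$\sup_t|(g(t)e^{-t^2/2})'|\le C\sqrt q\,\sup_t|g(t)e^{-t^2/2}|$$
for an absolute constant $C$.

**(F4) Hypercontractivity.** If $\deg f\le q$ and $s\ge2$, then $\|f\|_s\le s^{q/2}\|f\|_2$ and $\|f\|_{4s}\le6^q\|f\|_s$. To see the second bound, let $\mathsf O_\rho$ be the Ornstein–Uhlenbeck operator. The map $\rho\mapsto\mathsf O_\rho f$ is a polynomial of degree at most $q$, with $L^s$ norm at most $\|f\|_s$ on $[-1,1]$. So (F2) gives $\|\mathsf O_3f\|_s\le6^q\|f\|_s$, and $\mathsf O_{1/3}$ is a contraction from $L^s$ to $L^{4s}$.

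**(F5) Poincaré.** We have $\|f-\mathbb E[f\mid x_V]\|_2^2\le\mathbb E|\Pi_{V^\perp}\nabla f|^2$. Also $\mathbb E|\nabla f|^2\le q\|f\|_2^2$ if $\deg f\le q$.

## Appendix B: Analysis of the algorithm

### B.1 Powers of a polynomial

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for every polynomial $g$ on $\mathbb R^k$ of degree at most $q$ and every even $J\ge C_0qk$,*
$$\mathbb E[g^J(|Z|^2-k)]\ge k\big(\mathbb Eg^J-2(4|\mathbb Eg|)^J\big).$$

*Proof.* The claim is immediate if $\mathbb E[g^J|Z|^2]\ge2k\,\mathbb Eg^J$, so assume otherwise. The left side is at least $-k\,\mathbb Eg^J$. It therefore suffices to prove $\|g\|_J\le4|\mathbb Eg|$.

Put $u(z)=g(z)e^{-|z|^2/(2J)}$, and scale $g$ so that $\max|u|=1$. Then $\mathbb Eg^J=(2\pi)^{-k/2}\int u^J$. By our assumption and Markov's inequality, the centered ball $\mathcal B$ of radius $2\sqrt k$ carries at least half of this integral.

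Applying (F3) on each line shows that $u$ is $C\sqrt{q/J}$-Lipschitz. Choose $C_0\ge8$ so that this is at most $1/(20\sqrt k)$. Then $|u|\ge0.9$ on a translate of $\mathcal B$, and hence $\max_{\mathcal B}|u|\ge0.9\cdot2^{-1/J}\ge3/4$. After possibly changing the sign of $g$,
$$u(z)\ge\frac34-\frac{|z|+2\sqrt k}{20\sqrt k}\qquad\text{for all }z.$$
It follows that
$$\mathbb Eg=(1-1/J)^{-k/2}\,\mathbb E\,u\big(\sqrt{J/(J-1)}\,Z\big)\ge\tfrac12.$$
Finally, $\mathbb Eg^J\le2(2\pi)^{-k/2}\operatorname{vol}(\mathcal B)\le2e^{2k}\le2^J$. ∎

### B.2 Weak recovery

**Lemma B.2.** *Let $f$ have degree at most $q$ and rank at most $2r$, and put $\Gamma=\mathbb E[f^J(xx^\top-I)]$. If a subspace $S$ satisfies $\|\Gamma\Pi_{S^\perp}\|\le\frac12\|f\|_J^J$, then $\|\mathbb E[f\mid x_S]\|_2\ge J^{-q/2}\|f\|_2/8$.*

*Proof.* Project the relevant subspace of $f$ onto $S^\perp$, and call the image $E$. Let $k=\dim E\le2r$. If $k=0$, then $\mathbb E[f\mid x_S]=f$. Otherwise, given $x_S$, the function $f$ is a polynomial in $x_E$. Applying Lemma B.1 and averaging over $x_S$ gives
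$$\tfrac k2\|f\|_J^J\ge\operatorname{tr}(\Gamma\Pi_E)\ge k\big(\|f\|_J^J-2\cdot4^J\|\mathbb E[f\mid x_S]\|_J^J\big).$$
Thus $\|\mathbb E[f\mid x_S]\|_J\ge\|f\|_J/8$, and (F4) concludes. ∎

Set $\eta=(\varepsilon/J)^{C_1J}$ for a large absolute constant $C_1$, and $\Lambda=4\cdot36^{qJ}/\eta$.

**Lemma B.3.** *Suppose $f=P-\hat P$ satisfies $\varepsilon/2\le\|f\|_2\le2$. With $C(\Lambda/\eta)^2(d+t)$ samples, Stage I achieves $\|\mathbb E[f\mid x_{V'}]\|_2\ge J^{-q/2}\|f\|_2/8$ with probability at least $1-2Je^{-t}$.*

*Proof.* Let $\Theta=\|f\|_J+\sqrt J\le3J^{q/2}$. Consider a value $\theta\in[\Theta,2\Theta]$ used by the algorithm. By (F4), $v=(f+\zeta)/\theta$ satisfies $\|v\|_{4J}\le6^q$.

Clipping changes $v^j$ by at most $v^{2j}/\Lambda$, which has $L^2$ norm at most $\eta/4$. The bias is therefore at most $\eta/2$ in operator norm. For a unit vector $e$, the clipped weight times $\langle e,x\rangle^2-1$ has subexponential norm $O(\Lambda)$. By Bernstein's inequality on a $1/4$-net, all $J$ estimates have error at most $\eta$, with the stated probability.

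The stack of the true matrices has rank at most $2r$, and the error of the stack is at most $\sqrt J\eta$. Hence $\|\Gamma_{\theta,j}\Pi_{S_\theta^\perp}\|\le2\sqrt J\eta$ for every $j$.

Put $e_j=\|\mathbb E[(f/\theta)^j(xx^\top-I)]\Pi_{S_\theta^\perp}\|$. Since $|\mathbb E(\zeta/\theta)^l|\le1$ for $l\le J$, the binomial theorem gives
$$e_j\le2\sqrt J\eta+\sum_{1\le i<j}J^{j-i}e_i.$$
By induction, $e_J\le2\sqrt J\eta(2J)^J$. Also $\|f\|_J/\theta\ge\varepsilon/(8\sqrt J)$. So for large $C_1$, Lemma B.2 applies to $S_\theta\subseteq V'$. ∎

### B.3 Strong recovery

Let $\beta=J^{-q}/128$ and $T=\lceil\beta^{-1}\log(2/\varepsilon)\rceil$.

**Lemma B.4.** *With $d\cdot2^{O(qJ)}(J/\varepsilon)^{O(J)}$ samples in total, Algorithm 1 achieves $\|\hat P-P\|_2\le\varepsilon$ with probability at least $0.99$.*

*Proof.* Consider one round, and let $g=\mathbb E[P\mid x_{V'}]$. This polynomial has rank at most $r$, because it depends only on $U^\top x_{V'}$. Since $\hat P$ is a function of $x_{V'}$,
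$$\|P-g\|_2^2=\|f\|_2^2-\|\mathbb E[f\mid x_{V'}]\|_2^2.$$
If $\|f\|_2\le2$, Lemma B.3 therefore gives $\|P-g\|_2\le\max\{(1-\beta)\|f\|_2,\varepsilon/2\}$.

Stage II estimates $J^{O(q)}$ coefficients, each from variables of variance $2^{O(q)}$. So $J^{O(q)}T/\eta^2$ samples give $\|\hat g-g\|_2\le\eta$ with probability at least $1-1/(1000T)$.

The new $V$ minimizes $\mathbb E|\Pi_{V^\perp}\nabla\hat g|^2$ among $r$-dimensional subspaces. Compare it with the relevant subspace of $g$. By (F5), the new $\hat P$ satisfies
$$\|\hat g-\hat P\|_2^2\le\mathbb E|\nabla(\hat g-g)|^2\le q\eta^2.$$
Stages II and III thus add at most $2\sqrt q\,\eta\le\beta\varepsilon/4$ to the error. By induction, the error after $i$ rounds is at most $\max\{(1-\beta)^i,\varepsilon/2\}+\varepsilon/4$. Take $t=\log(1000JT)$ in Lemma B.3 and a union bound over the rounds. ∎

## Appendix C: Hidden links are hard

**Lemma C.1.** *Fix $r$ and $K$. There is $C$ such that the following holds for $d\ge C$ and every $(K,\lambda)$-hidden link $p$ on $\mathbb R^r$. For uniformly random $U$ and a suitable oracle, an SQ algorithm making at most $\exp(d^{1/5})$ queries of tolerance $\tau\ge C(\lambda^{1/4}+d^{-K/8})$ has squared error at least $\frac12\operatorname{Var}p$ with probability at least $0.99$.*

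*Proof.* Averaging a query over the noise reduces the claim to noiseless labels. Let $D_U$ be the law of $(x,P(x))$. Let $D_0$ be the product of its marginals, which does not depend on $U$.

Let $a_\ell(y)$ be the conditional expectation of the normalized Hermite tensor of $Z$ of order $\ell$, given $p(Z)=y$. Then
$$\mathbb E|a_\ell|^2=\sum_{|\alpha|=\ell}\|\mathbb E[h_\alpha\mid p]\|_2^2\le\binom{r+\ell-1}{\ell}.$$
For $1\le\ell\le K$, the inequality $\|\cdot\|_2^2\le\|\cdot\|_1^{1/2}\|\cdot\|_3^{3/2}$ improves this to $O(\lambda^{1/2})$.

Let $\mathcal A$ be a set of frames of probability at least $e^{-d^{1/4}}$, and let $D_{\mathcal A}$ be the average of $D_U$ over $\mathcal A$. Under $D_{\mathcal A}$, the conditional law of $x$ given $y$ has Hermite coefficients $\mathbb E_{U\in\mathcal A}U^{\otimes\ell}a_\ell(y)$. Put $\rho=\|U^\top U'\|$ for independent $U,U'$. The sum over $\ell\ge1$ of the mean squares of these coefficients is at most
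$$\sum_{\ell\ge1}\mathbb E_{\mathcal A\times\mathcal A}[\rho^\ell]\;\mathbb E|a_\ell|^2=O\Big(\lambda^{1/2}+\mathbb E_{\mathcal A\times\mathcal A}\frac{\rho^{K+1}}{(1-\rho)^r}\Big).\tag{1}$$

For unconditioned frames, $\Pr[\rho>d^{-1/4}]\le Ce^{-c\sqrt d}$ and $\mathbb E\rho^2\le r^2/d$. Moreover, $\mathbb E(1-\rho)^{-2r}=O(1)$. Indeed, obtain $U'$ by orthonormalizing a Gaussian matrix $G$, and put $G_2=(I-UU^\top)G$. Then $1-\rho^2\ge\det(G_2^\top G_2)/\det(G^\top G)$. Each determinant is a product of $r$ independent chi-square variables with $d-O(r)$ degrees of freedom.

Split the expectation in (1) at $\rho=d^{-1/4}$ and use Cauchy–Schwarz. This bounds (1) by $O(\lambda^{1/2}+d^{-K/4})$. Measures with exponential moments are determined by their moments. So the Hermite series is the density of $D_{\mathcal A}$ relative to $D_0$, and (1) bounds $\chi^2(D_{\mathcal A}\|D_0)$.

Thus $|\mathbb E_{D_{\mathcal A}}\Psi-\mathbb E_{D_0}\Psi|<\tau$ for every query $\Psi$ and every such $\mathcal A$. The frames for which $|\mathbb E_{D_U}\Psi-\mathbb E_{D_0}\Psi|>\tau$ therefore have probability at most $2e^{-d^{1/4}}$. Answering every query according to $D_0$ is valid with probability $1-o(1)$.

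The output on these answers is independent of $U$. Let $\bar P_U$ be the centered target. For any fixed unit vector $e\in L^2$,
$$\mathbb E_U\langle e,\bar P_U\rangle^2\le\big(\mathbb E\langle\bar P_U,\bar P_{U'}\rangle^2\big)^{1/2}\le(\mathbb E\rho^2)^{1/2}\operatorname{Var}p.$$
Hence the squared error is at least $(1-o(1))\operatorname{Var}p$ with probability $1-o(1)$. ∎

## Appendix D: Tools for the constructions

**Lemma D.1.** *Let $\Phi$ be a continuous map from the Euclidean ball $|b|\le R^{-C}$ to a finite-dimensional normed space. Suppose $\Phi(b)=Lb+O(\eta+R^C|b|^2)$, where $\eta$ is negligible and $L$ has a linear right inverse $L^+$ of norm at most $R^C$. Then $\Phi$ has a zero of negligible norm.*

*Proof.* For large $R$, the map $b\mapsto L^+(Lb-\Phi(b))$ preserves the ball of radius $R^{C+1}\eta$. By Brouwer's theorem it has a fixed point. Applying $L$ shows that $\Phi$ vanishes there. ∎

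Let $\mathcal E=\{R\cos\vartheta:|\operatorname{Im}\vartheta|\le1/R\}$, and let $n\ge R^{1+\delta}$ be an integer.

**Lemma D.2.** *If $\Psi$ is entire and $j\ge1$, then*
$$\big|\mathbb E[\Psi(Z)T_{nj}(Z/R);|Z|\le R]\big|\le CR\big(e^{-jR^\delta}+e^{-R^2/2}/j\big)\sup_{\mathcal E}|\Psi|.\tag{2}$$
*Consequently, for a fixed polynomial $S$ on $\mathbb R^r$ and bounded measurable $F$,*
$$\mathbb E\big[S(Z)F\big((T_n(Z_i/R))_i\big);\mathcal Q\big]=\mathbb ES\int F\,d\mu^{\otimes r}+\mathrm{negl}\cdot\sup|F|.\tag{3}$$

*Proof.* Substitute $z=R\cos\vartheta$ with $\vartheta\in[0,\pi]$. Shift the two exponentials in $\cos nj\vartheta$ to $\operatorname{Im}\vartheta=\pm1/R$, where $|\phi(z)|\le e^2$. On the vertical sides, $z$ is real and $|z|\ge R$. This proves (2).

For $r=1$, (2) and Parseval's identity show that the image of $S\phi\mathbf 1_{[-R,R]}$ under $T_n(\cdot/R)$ is negligibly close to $(\mathbb ES)\mu$ in total variation. For general $r$, expand $S$ into monomials and take products. ∎

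**Lemma D.3.** *Let $p$ have degree $o(R^2)$. Suppose that on $\mathcal Q$ we have $|p|\le1$ and $|p-T_n(z_i/R)|\le1/50$ for some fixed $i$. Suppose also that*
$$\sum_{m\ge1}\mathbb E[h_\alpha T_m(p);\mathcal Q]^2\le\lambda^2\qquad(1\le|\alpha|\le K).$$
*Then $p$ is normalized and $(K,2\lambda+e^{-R^2/5})$-hidden.*

*Proof.* Both $|\mathbb E[h_\alpha;\mathcal Q]|$ and $\mathbb E[|h_\alpha|;\mathcal Q^c]$ are $O(e^{-R^2/4})$. By Parseval's identity, the image of $h_\alpha\mathbf 1_{\mathcal Q}\,d\mathcal N$ under $p$ has a density of $L^2(\mu)$ norm at most $2\lambda+O(e^{-R^2/4})$. This proves that $p$ is hidden.

Let $q=\deg p$. Applying (F2) on lines through the origin gives
$$\mathbb E[p^2;\mathcal Q^c]\le\mathbb E\big(2\max_i|Z_i|/R\big)^{2q}\le r(8q/R^2)^q=o(1).$$
Normalization now follows from (3), because $\mu$ has mean zero and variance $1/2$. ∎

## Appendix E: A hidden link of constant rank

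**Proposition E.1.** *Fix $K$ and an integer $s\ge13$, and put $\delta=1/s$. For large $R$, there is a normalized polynomial on $\mathbb R^{s+1}$ of degree $O(R^{1+12\delta})$ that is $(K,\exp(-R^{2-\delta}/3))$-hidden.*

Set
$$n=\lceil R^{1+\delta}\rceil,\quad M=\lceil R^{2-\delta}\rceil,\quad B=\lceil R^{5\delta}\rceil,\quad D=\lceil B^2R^\delta\rceil,\quad\kappa=1/100.$$
Write $\xi_i=T_n(z_i/R)$ for $0\le i\le s$.

### E.1 A polynomial substitute for noise

Let $Q(t,\varphi)=\cos\varphi+t\sin^2\varphi$, and let $\mathcal G$ be the real span of $T_1,\dots,T_M$. For $G\in\mathcal G$, expand
$$G(Q(t,\varphi))=\sum_{|j|\le2M}F_j(t)e^{ij\varphi}.$$
The coefficients $F_j=F_{-j}$ are real polynomials of degree at most $M$. Define $\|G\|_*=\max_{[0,\kappa]}|F_0'|$.

**Lemma E.2.** *For every $j\ge0$, $\max_{[0,\kappa]}|F_j|\le(CM^2)^j\|G\|_*$. In particular, $\|\cdot\|_*$ is a norm on $\mathcal G$.*

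*Proof.* The case $j=0$ follows from $F_0(0)=\int G\,d\mu=0$. The function $u=G(Q)$ satisfies
$$-\sin\varphi\,\partial_\varphi u=(1-2t\cos\varphi)\,\partial_tu.$$
Comparing Fourier coefficients gives $(t\partial_t+\frac12)F_1=\frac12F_0'$ and, for $j\ge1$,
$$\Big(t\partial_t+\frac{j+1}2\Big)F_{j+1}=F_j'-\Big(t\partial_t-\frac{j-1}2\Big)F_{j-1}.$$
If polynomials satisfy $(t\partial_t+c)F=\tilde F$ with $c>0$, then $F(t)=\int_0^1v^{c-1}\tilde F(vt)\,dv$. Hence $\max|F|\le\max|\tilde F|/c$ on $[0,\kappa]$. Induction and (F1) finish the proof. ∎

### E.2 Digits

Let $\mathcal J\propto\cos^{2D}(\varphi/2)$ have mean one on the circle. Then $\mathcal J\le C\sqrt D$. Its mass outside $|\varphi|\le\pi/(4B)$ is at most $C\sqrt De^{-cD/B^2}$, which is negligible.

Define $g(\cos\varphi)$ as the convolution of $\mathcal J$ with the periodic extension of $\min(\lfloor B|\varphi|/\pi\rfloor,B-1)$ from $[-\pi,\pi]$. For $0\le l<B$, define $\chi_l(\cos\varphi)$ as the average of the two functions $\mathcal J(\varphi\pm(l+\frac12)\pi/B)$. These are polynomials of degree at most $D$. On $[-1,1]$ they satisfy
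$$0\le g\le B-1,\qquad0\le\chi_l\le C\sqrt D,\qquad\int\chi_l\,d\mu=1,\qquad\int\chi_l\,|g-l|\,d\mu=\mathrm{negl}.\tag{4}$$

For $\mathbf l\in\{0,\dots,B-1\}^s$, put $t_{\mathbf l}=\kappa\sum_{i=1}^sl_iB^{-i}$. For a real array $b=(b_{\alpha,\mathbf l})$ with $1\le|\alpha|\le K$, define
$$f_b(z)=\kappa\sum_{i=1}^sB^{-i}g(\xi_i)+\sum_{\alpha,\mathbf l}b_{\alpha,\mathbf l}\,h_\alpha(z)\prod_{i=1}^s\chi_{l_i}(\xi_i),\qquad p_b=\xi_0+f_b\,(1-\xi_0^2).$$
The degree of $p_b$ is at most $2n+sDn+K=O(R^{1+12\delta})$. On $\mathcal E\times[-R,R]^s$ we have $f_0\in[0,\kappa]$ and $|f_b-f_0|\le R^C|b|$. We restrict $b$ so that this last bound is at most $M^{-2}$.

### E.3 Low harmonics

**Lemma E.3.** *There is a negligible $b$ such that $\mathbb E[h_\alpha T_m(p_b);\mathcal Q]=0$ for all $1\le m\le M$ and $1\le|\alpha|\le K$.*

*Proof.* Define $\Phi_\alpha(b)\in\mathcal G^*$ by $G\mapsto\mathbb E[h_\alpha G(p_b);\mathcal Q]$. Let $\|G\|_*\le1$. We have
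$$G(p_b)=F_0(f_b)+2\sum_{j=1}^{2M}F_j(f_b)\,T_{nj}(z_0/R).$$
Apply (2) in the variable $z_0$, using Lemma E.2 and (F1). The terms with $j\ge1$ contribute at most
$$R^C\sum_{j=1}^{2M}(CM^2)^j\big(e^{-jR^\delta}+e^{-R^2/2}\big).$$
This is negligible, because $M\log M=o(R^2)$.

For the remaining term, (F1) gives
$$F_0(f_b)=F_0(f_0)+F_0'(f_0)(f_b-f_0)+O(R^C|b|^2).$$
By (3), orthonormality of the $h_\alpha$, and (4),
$$\Phi_\alpha(b)(G)=\sum_{\mathbf l}b_{\alpha,\mathbf l}F_0'(t_{\mathbf l})+O(\mathrm{negl}+R^C|b|^2).$$
For each $\alpha$, the adjoint of the linear part is $G\mapsto(F_0'(t_{\mathbf l}))_{\mathbf l}$. Every point of $[0,\kappa]$ is within $\kappa B^{-s}\le\kappa R^{-5}$ of some $t_{\mathbf l}$. By (F1), $\max_{\mathbf l}|F_0'(t_{\mathbf l})|\ge\frac12\|G\|_*$. The linear part is therefore onto, and its least-norm right inverse is bounded. Lemma D.1 applies. ∎

### E.4 High harmonics

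*Proof of Proposition E.1.* Take $b$ from Lemma E.3, and put $p=p_b$. Define
$$W(t,\varphi)=Q(t,\varphi)+i\sin\varphi\,\sqrt{1-2t\cos\varphi-t^2\sin^2\varphi}.$$
This function is holomorphic for $|t|\le2\kappa$ and $|\operatorname{Im}\varphi|\le1$. In that region, $|W-e^{i\varphi}|\le|\sin\varphi|/10$. For real arguments, $|W|=1$ and $\operatorname{Re}W=Q$.

Write $z_0=R\cos\vartheta$. On $\mathcal Q$ we then have
$$|p|\le1,\qquad|p-\xi_0|\le1/50,\qquad T_m(p)=\operatorname{Re}W(f_b,n\vartheta)^m.$$
Shift the integral over $\vartheta\in[0,\pi]$ to $\operatorname{Im}\vartheta=1/n$. On the horizontal side, $|W|\le e^{-1}+\cosh(1)/10\le e^{-1/2}$. At height $v/n$ on a vertical side, $|W|\le e^{-v}+\sinh(v)/10\le e^{-v/2}$. As in Lemma D.2, we obtain
$$|\mathbb E[h_\alpha T_m(p);\mathcal Q]|\le R^C\big(e^{-m/2}+e^{-R^2/2}/m\big).$$
The left side vanishes for $m\le M$. So its squares sum to at most $R^Ce^{-M}$, and Lemma D.3 completes the proof. ∎

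## Appendix F: A hidden link of rank one

**Proposition F.1.** *Fix $K$ and $0<\delta<1/10$. For large $R$, there is a normalized univariate polynomial of degree $O(R^{4/3+\delta})$ that is $(K,e^{-R^2/6})$-hidden.*

Let $a\in[R^{1/3},R^{1/3}+2]$ be an odd integer. Set
$$\nu=\lceil R^{1+\delta}\rceil,\qquad n=a\nu,\qquad n'=(a+1)\nu,\qquad\beta=\frac a{2a+1},$$
$$\sigma=\frac n{4R^2},\qquad\Delta=n\sigma\asymp R^{2/3+2\delta},\qquad M=\Big\lfloor\frac{R^2}{2\Delta}\Big\rfloor.$$
We use the coordinates $z=R\cos\vartheta$ and $w=e^{-i\vartheta}$. Let $\mathcal C$ be the curve
$$\vartheta(t)=t+i\sigma(2-\cos t),\qquad|t|\le\pi,$$
and write $z(t)$ for the value of $z$ on it. In the $w$-plane, $\mathcal C$ is a closed curve with $e^\sigma\le|w|\le e^{3\sigma}$.

### F.1 Positions and frequencies

For $1\le m\le M$, define $t_m\in[\pi/3,\pi/2]$ by $\cos t_m=m\Delta/R^2$. Put $\psi(t)=\sin t\cos t\,(2-\cos t)$, so that
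$$\psi'(t)=-2+\cos t\,(2+4\cos t-3\cos^2t).$$
Fix a smooth odd $2\pi$-periodic function $\chi_0$ with $\chi_0'=2+4\cos t-3\cos^2t$ on $[\pi/3,\pi/2]$. Put $\chi=\frac{n'\Delta}{4R^2}\chi_0$. Each derivative of $\chi$ is $O(R^{3\delta})$.

For integers $j\ge0$, define
$$\omega_{m,j}=mn+\tfrac n4\psi'(t_m)-j\big(n'+\chi'(t_m)\big).$$
Put $j_m=\lfloor(m-1)a/(a+1)\rfloor$ and $\omega_m^*=\omega_{m,j_m}$.

**Lemma F.2.** *We have $|\omega_{m,j}|\ge\nu/4$ and $\omega_m^*\in[n/2-\nu,3n/2+\nu]$. If $(m,j)\ne(m',j_{m'})$, then either $|\omega_{m,j}-\omega_{m'}^*|\ge\nu/2$ or $|t_m-t_{m'}|\ge cR^{2\delta-1}$.*

*Proof.* Put $\ell=ma-j(a+1)$. The choice of $\chi$ gives
$$\omega_{m,j}=(mn-jn')\Big(1+\frac{\chi'(t_m)}{n'}\Big)-\frac n2=\nu\Big(\ell-\frac a2\Big)+O\big(R^{3\delta}|\ell|/a\big).$$
The first claim follows because $a$ is odd. The second follows because $j=j_m$ gives $\ell\in[a,2a]$.

If the two pairs have different values of $\ell$, their frequencies differ by at least $\nu/2$. Otherwise, $m\ne m'$ and $m\equiv m'\pmod{a+1}$. Then $|t_m-t_{m'}|\ge a\Delta/R^2\ge cR^{2\delta-1}$. ∎

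### F.2 The family of polynomials

Fix a nonzero smooth function $\varrho\ge0$ supported in $[-1,1]$. Write $u_m=R(t-t_m)$. For complex $b=(b_{m,k})$ with $1\le m\le M$ and $0\le k\le K$, define on $[0,\pi]$
$$E_b(t)=\beta e^{-i(n't+\chi(t))}+\sum_{m,k}b_{m,k}\,u_m^k\,\varrho(u_m)\,e^{-i\omega_m^*t}.$$
Extend it by $E_b(-t)=\overline{E_b(t)}$. The result is smooth and periodic.

**Lemma F.3.** *There are real polynomials $\Pi_b(w)$, real-affine in $b$ and with all exponents in $[n/4,3n]$, such that $\Pi_b=E_b+\mathrm{negl}$ on $\mathcal C$ for $|b|\le1$.*

*Proof.* Each summand of $E_b$ is a pure oscillation times a function whose $l$-th derivative is $O(R^l)$. By Fourier expansion and Lemma F.2, $E_b$ is negligibly close to a combination of $e^{-ijt}$ with $j\in[n/3,2n]$ and coefficients at most $R^C$.

By the contraction principle, the inverse $t(\vartheta)$ of $\vartheta(t)$ is holomorphic on $|\operatorname{Im}\vartheta|\le1$. There, $t(\vartheta)-\vartheta$ is periodic and $O(\sigma)$. So in
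$$e^{-ijt}=w^je^{-ij(t-\vartheta)},$$
the second factor is holomorphic and bounded by $e^{C\Delta}$ on $e^{-1}\le|w|\le e$. Truncate its Laurent series at order $n/12$. The resulting error in $e^{-ijt}$ on $\mathcal C$ is at most $e^{C\Delta-cn}$, which is negligible.

Finally, take real parts of the coefficients. By the symmetry of $E_b$, this does not increase the error. ∎

Let $H=1-\Pi_b$. Let $v$ be a real cosine polynomial in $\vartheta$ of degree at most $n$, identified with its coefficient vector. Define
$$p=\tfrac12\big(w^nH(w)+w^{-n}H(1/w)\big)+v.$$
This is a real polynomial in $z$ of degree at most $4n$. We restrict $|b|$ and $|v|$ to be at most a sufficiently small power of $R$.

On $\mathcal C$, and hence inside it, $|\Pi_b|\le0.6$. The maximum principle for $w^{-\lceil n/4\rceil}\Pi_b$ gives $|\Pi_b|\le Ce^{-\Delta/4}$ when $|w|\le e^{4/n}$. Consequently,
$$p=\cos n\vartheta+v+\mathrm{negl}\qquad(|\operatorname{Im}\vartheta|\le4/n).\tag{5}$$
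By Cauchy's estimates, (5) can be differentiated on $|\operatorname{Im}\vartheta|\le3/n$.

Between $\operatorname{Im}\vartheta=3/n$ and $\mathcal C$, we have $|2p|\ge0.38|w|^n>7$. In this region, let $W$ be the solution of $W+1/W=2p$ with $|W|<1$. On $\mathcal C$,
$$W=w^{-n}\big(1-E_b+2w^{-n}v+\mathrm{negl}\big)^{-1}.\tag{6}$$

### F.3 Solving the equations

**Lemma F.4.** *There are negligible $b$ and $v$ such that*
$$\max_{|\vartheta-j\pi/n|\le1/n}(-1)^jp=1\qquad(0\le j\le n),\tag{7}$$
*where the maximum is over real $\vartheta$, and*
$$\int_0^\pi\big(z(t)-z(t_m)\big)^k\phi(z(t))\,W^m\,z'(t)\,dt=0\qquad(1\le m\le M,\ 0\le k\le K).\tag{8}$$

*Proof.* **The extrema.** By (5), the left side of (7) is
$$1+(-1)^jv(j\pi/n)+O(\mathrm{negl}+R^C|v|^2).$$
Its linear part is a discrete cosine transform of $v$, which has a bounded inverse.

**The integrands.** A direct expansion gives
$$-\tfrac12z(t)^2=-\tfrac{R^2}2\cos^2t+\tfrac{in}4\psi(t)+\rho(t),$$
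where $\rho$ and each of its derivatives are $O(R^2\sigma^2)=O(\Delta)=o(R)$. Also $w^{-mn}=e^{imnt-m\Delta(2-\cos t)}$. Write $u=u_m$. Up to a nonzero constant factor,
$$\big(z-z(t_m)\big)^k\phi(z)\,z'\,w^{-mn}=G_{m,k}(u)\,e^{i\omega_{m,0}t},$$
where
$$\begin{aligned}G_{m,k}(u)={}&\big(z-z(t_m)\big)^k\frac{z'(t)}{z'(t_m)}\exp\Big\{-\tfrac{R^2}2(\cos t-\cos t_m)^2+\rho(t)-\rho(t_m)\Big\}\\&\times\exp\Big\{\tfrac{in}4\big[\psi(t)-\psi(t_m)-\psi'(t_m)(t-t_m)\big]\Big\}.\end{aligned}$$
We have $n=o(R^2)$, and $|\cos t-\cos t_m|\ge c|t-t_m|$ on $[0,\pi]$. Hence, for every fixed $l$ and uniformly in $m$,
$$|\partial_u^lG_{m,k}|\le C_le^{-cu^2},\qquad G_{m,k}(u)=(-u\sin t_m)^ke^{-u^2\sin^2t_m/2}+o(1)\quad(|u|\le1).\tag{9}$$
For $j\le R^{3/2}$, we have $j\sup|\chi''|=o(R^2)$. So (9) remains true after multiplication by $\exp\{-ij[\chi(t)-\chi(t_m)-\chi'(t_m)(t-t_m)]\}$.

By (9) and repeated integration by parts, such an amplitude has a negligible integral against $e^{i\omega t}$ whenever $|\omega|\ge\nu/4$. The boundary terms are exponentially small.

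**Linearization.** Multiply (8) by a constant to write it as $\Phi_{m,k}=0$, where
$$\Phi_{m,k}=\int G_{m,k}(u)\,e^{i\omega_{m,0}t}\big((1-\beta)w^nW\big)^m\,du.$$
Put $X=(1-\beta)/(1-E_0)$. Then $|X|\le1$, and (6) gives
$$\big((1-\beta)w^nW\big)^m=X^m+\frac{mX^{m+1}}{1-\beta}\big(E_b-E_0-2w^{-n}v\big)+O\big(\mathrm{negl}+R^C(|b|^2+|v|^2)\big).$$
The binomial series gives
$$X^m=\sum_{j\ge0}\pi_{m,j}\,e^{-ij(n't+\chi(t))},\qquad\pi_{m,j}=\binom{m+j-1}{j}(1-\beta)^m\beta^j.$$
These weights sum to one, and $\sum_j(3/2)^j\pi_{m,j}\le2^m$. Their mass beyond $j=R^{3/2}$ is therefore negligible for $m\le M+1$.

The $j$-th term of $X^m$ contributes an integral with frequency $\omega_{m,j}$. By Lemma F.2, the constant term of $\Phi_{m,k}$ is negligible.

In the coefficient of $b_{m',k'}$, the $j$-th term has frequency $\omega_{m,j}-\omega_{m'}^*$ and is supported on $|t-t_{m'}|\le1/R$. By Lemma F.2 and (9), it is negligible unless $m'=m$ and $j=j_m$. Up to a unimodular scalar, the remaining block is
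$$\frac{m\,\pi_{m+1,j_m}}{1-\beta}\Big[(-\sin t_m)^k\int u^{k+k'}\varrho(u)\,e^{-u^2\sin^2t_m/2}\,du+o(1)\Big]_{k,k'}.$$
The integrals form a uniformly positive definite Gram matrix.

It remains to bound the scalar in front. The weights satisfy
$$\frac{\pi_{m+1,j+1}}{\pi_{m+1,j}}=\frac{\beta(m+j+1)}{j+1}.$$
So their mode is $j_m$ or $j_m+1$, and this ratio is at most $2$ at $j_m$. Their mean is at most $m+1$, so the largest weight is at least $c/m$. Hence $m\,\pi_{m+1,j_m}\ge c$, and the block has a bounded inverse.

The linear part of the joint system in $(v,b)$ is thus block triangular, with an inverse of norm at most $R^C$. Lemma D.1 applies. ∎

### F.4 Returning to the real line

*Proof of Proposition F.1.* Take $b$ and $v$ from Lemma F.4. By (5) and (7), $|p|\le1$ for real $\vartheta$, and $p$ takes the values $\pm1$ alternately at $2n$ points per period.

For $y\in[-1,1]$, the function $p-y$ therefore has at least $2n$ real zeros per period, counted with multiplicity. Rouché's theorem, applied against $\cos n\vartheta-y$, shows that it has no other zeros in $|\operatorname{Im}\vartheta|\le3/n$. So $W$ extends holomorphically to the whole open region between the real axis and $\mathcal C$. As $\vartheta$ approaches the real axis, $|W|\to1$ and $\operatorname{Re}W^m\to T_m(p)$.

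By Cauchy's theorem and dominated convergence, $\mathbb E[h_kT_m(p);\mathcal Q]$ equals, up to sign, the real part of $\int h_k\phi\,W^m\,dz$ along a path with three parts. These are the arc $t\in[0,\pi]$ of $\mathcal C$ and the vertical sides at $\operatorname{Re}\vartheta=0,\pi$.

On the sides, $z$ is real and $|z|\ge R$. At height $s\le3/n$, evenness, (7) and the twice differentiated (5) give $|p|\ge1+n^2s^2/4$. Hence $|W|\le e^{-cns}$ there. At greater heights, $|W|\le1/3$. The sides therefore contribute at most $R^Ce^{-R^2/2}/m$.

For $m\le M$, the arc contributes zero, by (8). For $m>M$, use $|\phi(z)|\le e^{C\Delta}$ and $|W|\le3e^{-\Delta}$ on $\mathcal C$. The arc then contributes at most $e^{C\Delta}(3e^{-\Delta})^m$.

Since $M\Delta\ge R^2/2-\Delta$, Lemma D.3 applies with $\lambda=e^{-R^2/3}$. ∎

## Appendix G: Proof of Theorem 1.1

**(a)** Substitute $J=O(qr)$ into Lemma B.4 and use $q\le2^q$. Every step takes time polynomial in the resulting sample bound. The algorithm accesses the data only through means of functions with second moment at most $\mathrm{poly}(N)$, and entrywise accuracy $1/\mathrm{poly}(N)$ suffices. Clipping and rescaling turn these functions into statistical queries.

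**(b)** Apply Proposition E.1 with order $8K+8$, $s=\lceil26/\gamma\rceil$ and $R=cq^{1/(1+12\delta)}$. For small $c$, the degree is at most $q$. Since $(2-\delta)/(1+12\delta)\ge2-25\delta>2-\gamma$, we have $C\lambda^{1/4}\le\exp(-q^{2-\gamma})$ for large $q$. Lemma C.1 gives the claim.

**(c)** Apply Proposition F.1 with order $8K+8$, $\delta=\gamma/20$ and $R=cq^{1/(4/3+\delta)}$. Since $2/(4/3+\delta)>3/2-\gamma$, Lemma C.1 again gives the claim. ∎
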